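# The Exact Limit of Risk Tuning in Generalized Linear Regression with Gaussian Factors

Claude

*Autonomous unpublished manuscript*

Generalized linear regression allows least squares to be replaced by any law-invariant measure of error. The statistical accuracy that this freedom can buy is determined here for a linear model with $n$ jointly Gaussian factors, $N$ observations, and noise independent of the factors. The noise distribution is arbitrary. Let $r^*$ be the least $r$ for which a nondecreasing function of $\xi+rG$ explains the fraction $n/N$ of the variance of $G$, where $\xi$ is the noise and $G$ is an independent standard normal variable. Suppose that $n$ is large compared with $\log^3N$ and that $n/N$ is bounded away from 1. Three statements then hold with high probability, up to a tolerance $1\pm\eta$ in the error and in the ratio $n/N$. No measure of error yields slopes closer to the truth than $r^*$, even if it is chosen with knowledge of the data and the true coefficients. A mixed quantile regression attains $r^*$. The same accuracy is reached without knowledge of the noise by appending artificial factors and selecting the regression that gives them the smallest coefficients. The selection is a finite computation, but no polynomial bound on its cost is claimed.

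*Key words*: linear regression; error measures; deviation measures; mixed quantile regression; risk identifiers; factor models; Gaussian comparison inequalities

*MSC subject classification*: Primary: 62J05, 90C25; secondary: 62G35, 60G15, 91G70

**1. Introduction.** When a random variable $Y$ is to be explained by factors $X_1,\dots,X_n$, the coefficients usually have to be estimated from data. The basic model is

$$Y=\beta_0+\beta_1X_1+\cdots+\beta_nX_n+\xi, \tag{1.1}$$

with noise $\xi$ independent of the factors. From $N$ observations one produces an estimate $c$ of $\beta=(\beta_1,\dots,\beta_n)$. Its error is $\|c-\beta\|_\Sigma$, the standard deviation of $\sum_j(c_j-\beta_j)X_j$, where $\Sigma$ denotes the covariance matrix of the factors.

Least squares and quantile regression are two ways of doing this among a great many. Rockafellar et al. [16] showed that every functional satisfying four axioms defines a regression, whose slopes minimize an associated measure of deviation. They asked why one choice should be preferred to another, and left the theory of estimation from samples for later work. In the model (1.1), the true $\beta$ minimizes every law-invariant deviation of the residual, so any preference has to come from sampling. How accurate can a generalized regression be? Which measure of error achieves that accuracy, and can it be found from the data?

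We answer these questions for jointly Gaussian factors and arbitrary noise. Let $F$ be the distribution of $\xi$, let $G$ be an independent standard normal variable, and put

$$J_F(r)=\sup_{\psi\ \text{nondecreasing}}\operatorname{corr}^2\bigl(G,\psi(\xi+rG)\bigr),\qquad r_F(x)=\inf\{r>0\mid J_F(r)\ge x\}. \tag{1.2}$$

The supremum is over those $\psi$ that give finite, positive variance. Let $\mathcal C$ be the set of *all* slope vectors produced on the given sample by law-invariant measures of error. We prove that, with probability at least $1-\delta$,

$$(1-\eta)\,r_F\Bigl((1-\eta)\frac nN\Bigr)\le\min_{c\in\mathcal C}\|c-\beta\|_\Sigma\le(1+\eta)\,r_F\Bigl((1+\eta)\frac nN\Bigr), \tag{1.3}$$

and that an estimator using only the data and auxiliary randomness meets the bound on the right. It suffices that $n\ge C\eta^{-6}\log^3(N/\delta)$ and $(1+\eta)n<N$, with $C$ an absolute constant. The noise need not have a density, moments, or symmetry, and its distribution may change with $N$. Because the minimum is taken after the sample is drawn, the lower bound applies to every rule for tuning the measure of error.

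The closest earlier results concern sums of convex losses in two asymptotic regimes. For fixed $n$ and noise with a sufficiently regular density, Feng et al. [10] found the least asymptotic variance of a convex M-estimator and attained it with an estimated loss. The restriction to monotone functions in (1.2) is the counterpart of their antitonic score projection. For $n$ proportional to $N$, Bean et al. [3] identified the optimal loss under log-concave noise. In that regime the limiting error of a prescribed loss is described by Donoho and Montanari [8] and Thrampoulidis et al. [18], and Bellec and Koriyama [4] estimate that error for the purpose of tuning. Celentano and Montanari [5] establish a related barrier for convex penalties. When the noise is irregular, rates faster than $N^{-1/2}$ are possible. Kao et al. [14], Compton and Valiant [7], Compton and Schramm [6], and Wang and Gao [20] attain such rates adaptively, in location or regression problems, under symmetry and shape assumptions and up to constant or logarithmic factors.

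Formula (1.3) holds in finite samples, from polylogarithmic up to proportional dimension. It recovers the quantities of [3] and [10] as special cases and shows that neither nonadditive measures of error nor hindsight can improve on them. It also yields exact constants for irregular noise, and thresholds for exact recovery when the noise has atoms. It is a statement about generalized regression: estimators outside that class, such as nonconvex likelihood methods, may do better.

In §2 we describe $\mathcal C$ through risk identifiers. In §3 we locate its nearest point to $\beta$ for an arbitrary fixed noise vector. The main tool is Gordon's inequality [11], applied to a primal and a dual problem, as Stojnic [17] and Thrampoulidis et al. [18] do for a single objective. The new feature is that both comparisons are made uniform over all risk identifiers and all scales, at a cost of only $\sqrt{\log N}$. Formula (1.3) is derived in §4. In §5 we turn to tuning from data and to its consequences for factor models.

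**2. Measures of error and attainable coefficients.** The observations are written as

$$y=\beta_0\mathbf 1+X\beta+\varepsilon\in\mathbb R^N.$$

The rows of the $N\times n$ matrix $X$ are independent normal vectors with a common mean and a common nonsingular covariance matrix $\Sigma$. The vector $\varepsilon$ is independent of $X$. We always assume $1\le n\le N-2$ and $0<\delta\le1/2$, and we set $\Lambda=\log(N/\delta)$. The letter $C$ denotes absolute constants that may change from line to line; in a hypothesis, it is understood to be sufficiently large. The Euclidean norm is $|\cdot|$, the nondecreasing rearrangement of $z$ is $z^\uparrow$, and $\inf\varnothing=\infty$.

Vectors in $\mathbb R^N$ are regarded as random variables on $N$ equally likely states. As in [16], a *measure of error* is a lower semicontinuous, positively homogeneous, subadditive functional $\mathcal E:\mathbb R^N\to[0,\infty]$ that vanishes exactly at 0 and is finite on constants. It is *law invariant* if permuting the coordinates leaves it unchanged. The regression problem is

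$$\text{minimize }\ \mathcal E(y-c_0\mathbf 1-Xc)\ \text{ over } (c_0,c)\in\mathbb R\times\mathbb R^n. \tag{2.1}$$

By [16, Theorems 2.1 and 3.2], the optimal slopes are the minimizers of $\mathcal D(y-Xc)$, where $\mathcal D(z)=\min_{c_0}\mathcal E(z-c_0\mathbf 1)$. This $\mathcal D$ is a *measure of deviation*: it is sublinear, unaffected by adding constants, and positive on nonconstant vectors.

We call $c$ *attainable*, and write $c\in\mathcal C$, if it is part of a solution of (2.1), with finite optimal value, for at least one law-invariant $\mathcal E$.

One family of deviations will be central. Let

$$\mathcal M=\Bigl\{\varphi\in\mathbb R^N\Bigm|\varphi_1\le\cdots\le\varphi_N,\ \textstyle\sum_i\varphi_i=0\Bigr\},\qquad \mathcal M_1=\{\varphi\in\mathcal M\mid|\varphi|=1\},$$

and for $\varphi\in\mathcal M$ let

$$\mathcal D_\varphi(z)=\langle\varphi,z^\uparrow\rangle=\max_\pi\,\langle\pi\varphi,z\rangle,$$

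where $\pi$ ranges over permutations. Let $e^k$ be $(k/N)\mathbf 1$ minus the indicator of the first $k$ coordinates. Then

$$\varphi=\sum_{k=1}^{N-1}(\varphi_{k+1}-\varphi_k)\,e^k,\qquad \mathcal D_{e^k}(z)=k\,\mathrm{CVaR}_{k/N}(z-\bar z\mathbf 1), \tag{2.2}$$

with $\bar z$ the mean of $z$. For $\varphi\ne0$, therefore, $\mathcal D_\varphi$ is a positive multiple of a mixed CVaR deviation. Minimizing it is the *mixed quantile regression* of [16, Example 3.1], which gives the same slopes as the rank regression of Jaeckel [12].

The following is a form of the risk identifier condition [16, Theorem 4.1]. It parallels the description of efficient portfolios by Dybvig and Ross [9].

THEOREM 2.1 (ATTAINABLE COEFFICIENTS). *For $c\in\mathbb R^n$ and $z=y-Xc$, the following are equivalent.*

(a) *$c\in\mathcal C$.*

(b) *There is a unit vector $u$ with $\langle u,\mathbf 1\rangle=0$, $X^\top u=0$, and $\langle u,z\rangle=\mathcal D_{u^\uparrow}(z)$.*

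(c) *$c$ minimizes $\mathcal D_\varphi(y-Xc)$ for some $\varphi\in\mathcal M_1$.*

*The set $\mathcal C$ is a nonempty finite union of polyhedra.*

PROOF. Assume (a). If $z$ is constant, any unit vector orthogonal to $\mathbf 1$ and to the columns of $X$ satisfies (b), and one exists because $n\le N-2$. Otherwise $0<\mathcal D(z)<\infty$. The convex set $K=\operatorname{conv}\{\pi z\}+\mathbb R\mathbf 1$ has nonempty interior, and $\mathcal D\le\mathcal D(z)$ on $K$. An interior point remains in $K$ when multiplied by a number slightly above 1, so its deviation is strictly less than $\mathcal D(z)$. Hence the affine set $y-X\mathbb R^n$ misses the interior of $K$.

Separation gives a unit vector $u$ with $\langle u,z'\rangle\le\langle u,z''\rangle$ for all $z'\in K$ and all $z''$ in that affine set. This forces $\langle u,\mathbf 1\rangle=0$, $X^\top u=0$, and $\langle u,\pi z\rangle\le\langle u,z\rangle$ for every $\pi$, which is (b).

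Under (b), every $c'$ satisfies $\mathcal D_{u^\uparrow}(y-Xc')\ge\langle u,y-Xc'\rangle=\langle u,z\rangle$, so (c) holds. Taking $\mathcal E(z)=\mathcal D_\varphi(z)+|\bar z|$ shows that (c) implies (a).

The last equation in (b) says that one permutation sorts both $u$ and $z$. Thus $\mathcal C$ is the union of the polyhedra $\{c\mid\pi\text{ sorts }y-Xc\}$ over those $\pi$ that sort some unit vector orthogonal to $\mathbf 1$ and to the columns of $X$. It contains the least-squares slopes. □

EXAMPLE 2.1 (CONVEX LOSSES). Suppose $(c_0,c)$ minimizes $\sum_i\ell(y_i-c_0-(Xc)_i)$ for a finite convex function $\ell$, and that not all the residuals are minimizers of $\ell$. The optimality condition supplies subgradients $u_i$ of $\ell$ at the residuals which, after normalization, satisfy (b). Hence $c\in\mathcal C$. Our lower bounds therefore cover these M-estimators as well, including those whose loss is estimated from the data.

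Since constants play no role in (b) or (c), the factors can be standardized. Up to a constant vector,

$$y-Xc=\varepsilon-A\Delta,\qquad \Delta=\Sigma^{1/2}(c-\beta),\qquad|\Delta|=\|c-\beta\|_\Sigma,$$

where $A$ has independent standard normal entries. For $u\perp\mathbf 1$, the condition $X^\top u=0$ becomes $A^\top u=0$.

**3. Limits of accuracy.** Throughout this section $\varepsilon$ is an arbitrary fixed vector. Let $g$ be standard normal in $\mathbb R^N$. For $r>0$, let $\sigma$ be the almost surely unique permutation that sorts $\varepsilon+rg$, and write $g_\sigma=(g_{\sigma(1)},\dots,g_{\sigma(N)})$. Define

$$w(r)=E(\varepsilon+rg)^\uparrow,\qquad a(r)=Eg_\sigma,\qquad M_\varphi(r)=\langle\varphi,w(r)\rangle=E\,\mathcal D_\varphi(\varepsilon+rg).$$

The functions $w$ and $M_\varphi$ are also defined at $r=0$. The quantities that govern the accuracy of regression are

$$\rho(r)=\max_{\varphi\in\mathcal M_1}\langle\varphi,a(r)\rangle,\qquad r_\varepsilon(x)=\inf\{r>0\mid\rho(r)^2\ge x\}. \tag{3.1}$$

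As the next lemma shows, $\rho(r)$ is the fastest rate at which a normalized mixed CVaR deviation can respond to Gaussian misfit of size $r$. Let $\Pi$ be the Euclidean projection onto the cone $\mathcal M$.

LEMMA 3.1 (THE MOST RESPONSIVE DEVIATION). *For $\varphi\in\mathcal M$, the function $M_\varphi$ is convex, with derivative $\langle\varphi,a(r)\rangle\ge0$ at $r>0$. Hence $\rho(r)=|\Pi a(r)|$, and $\rho$ is nondecreasing. If $\rho(r)>0$, the maximum in (3.1) is attained by $\varphi^r=\Pi a(r)/\rho(r)$, and*

$$w(r)-\tau\varphi^r\ \text{ has nondecreasing coordinates whenever }\ 0\le\tau\le r\rho(r). \tag{3.2}$$

PROOF. The map $r\mapsto(\varepsilon+rg)^\uparrow$ is $|g|$-Lipschitz, and at any given $r>0$ it almost surely has derivative $g_\sigma$. Thus $w'(r)=a(r)$. The function $E\,\mathcal D_\varphi(\varepsilon+rg)$ is convex and even on $\mathbb R$, so its derivative is nonnegative and nondecreasing for $r>0$. This gives everything except (3.2).

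We have $w(r)-ra(r)=E\varepsilon_\sigma$, and we claim that this vector is nondecreasing. Condition on the order statistics $x_1<\cdots<x_N$ of $\varepsilon+rg$, and on $\sigma$ up to the interchange of positions $k$ and $k+1$. Let $i,j$ be the two indices in those positions, with $\varepsilon_i\le\varepsilon_j$. The odds of the order $(i,j)$ against $(j,i)$ are

$$\exp\bigl((\varepsilon_j-\varepsilon_i)(x_{k+1}-x_k)/r^2\bigr)\ge1.$$

Therefore $E[\varepsilon_{\sigma(k+1)}-\varepsilon_{\sigma(k)}]\ge0$, which means $r(a_{k+1}-a_k)\le w_{k+1}-w_k$.

Put $b=\Pi a$. Since the coordinates of $a$ add to 0, $b$ is also the projection of $a$ onto the cone of all nondecreasing vectors. If $b_k<b_{k+1}$, one can slightly raise $b_k$ or slightly lower $b_{k+1}$ without leaving that cone. Optimality then requires $a_k\le b_k$ and $a_{k+1}\ge b_{k+1}$, so

$$r(b_{k+1}-b_k)\le w_{k+1}-w_k.$$

This inequality is trivial if $b_k=b_{k+1}$. Both $w$ and $w-rb$ are thus nondecreasing, and (3.2) follows by taking convex combinations. □

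We will use four known facts about Gaussian vectors.

(G1) If $f$ is $L$-Lipschitz, then $P(|f(g)-Ef(g)|>x)\le2e^{-x^2/(2L^2)}$.

(G2) If a mean-zero process $(Z_\varphi)$ indexed by a set $S\subset\mathbb R^N$ satisfies $P(|Z_\varphi-Z_{\varphi'}|>x)\le2e^{-x^2/(2|\varphi-\varphi'|^2)}$, then $E\sup_SZ_\varphi\le C\,E\sup_S\langle\varphi,g\rangle$. This is Talagrand's comparison inequality; see Vershynin [19, §8.6].

(G3) $E|\Pi g|^2\le1+\frac12+\cdots+\frac1N$; see Amelunxen et al. [1].

(G4) Let $(U_{ij})$ and $(V_{ij})$ be finite centered Gaussian arrays. Suppose $EU_{ij}U_{lk}\ge EV_{ij}V_{lk}$ for all indices, with equality when $i=l$. Then, for any constants $\lambda_{ij}$, the variable $\min_i\max_j(U_{ij}-\lambda_{ij})$ is stochastically at least as large as $\min_i\max_j(V_{ij}-\lambda_{ij})$ (Gordon [11]).

Sorted vectors can fluctuate considerably in the Euclidean norm. They fluctuate very little in the seminorm

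$$\|v\|_*=\max_{\varphi\in\mathcal M_1}|\langle\varphi,v\rangle|,$$

and that is all that the deviations $\mathcal D_\varphi$ can detect.

LEMMA 3.2 (UNIFORM CONCENTRATION OF DEVIATIONS). *With probability at least $1-\delta$,*

$$\|(\varepsilon+rg)^\uparrow-w(r)\|_*\le Cr\sqrt\Lambda\qquad\text{for all }r>0.$$

PROOF. Put $v_t(g)=(t\varepsilon+g)^\uparrow-t\varepsilon^\uparrow$. With $t=1/r$, the task is to bound $\|v_t-Ev_t\|_*$. Sorting is nonexpansive, so $v_t$ is 1-Lipschitz in $g$ and $|v_t(g)|\le|g|$. For each $g$, the vector $v_t(g)$ is continuous in $t$ and constant for large $t$. We may therefore let $t$ range over $[0,\infty]$.

First fix $t$, and let $Z_\varphi=\langle\varphi,v_t-Ev_t\rangle$. The difference $Z_\varphi-Z_{\varphi'}$ is a $|\varphi-\varphi'|$-Lipschitz function of $g$ with mean 0. Applying (G1)–(G3) to $Z$ and $-Z$ on $\mathcal M_1\cup\{0\}$ gives $E\|v_t-Ev_t\|_*\le C\sqrt{\log N}$. Another application of (G1) gives

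$$P\bigl(\|v_t-Ev_t\|_*>C\sqrt{\log N}+x\bigr)\le2e^{-x^2/2}. \tag{3.3}$$

Next, for $\varphi\in\mathcal M$, the expression

$$\langle\varphi,v_t(g)\rangle=\mathcal D_\varphi(t\varepsilon+g)-t\,\mathcal D_\varphi(\varepsilon)$$

is nonincreasing in $t$, by sublinearity. The functions $m_k(t)=E\langle e^k,v_t\rangle$ are continuous and nonincreasing, and $|m_k|\le|e^k|\sqrt N\le N/2$. Consequently there is a grid in $[0,\infty]$, containing both endpoints and at most $N^2+1$ points, such that $\sum_km_k$ falls by at most 1 between neighboring points.

For $\varphi\in\mathcal M_1$, the coefficients in (2.2) lie in $[0,2]$, so $E\langle\varphi,v_t\rangle$ falls by at most 2 between neighboring points. By monotonicity in $t$, the value of $\|v_t-Ev_t\|_*$ exceeds its maximum over the grid by at most 2. A union bound in (3.3) finishes the proof. □

For use in §5, the next lemma allows the factors to come in two groups. In this section only $k=0$ is needed.

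LEMMA 3.3 (PRIMAL AND DUAL BOUNDS). *Let $A$ be an $N\times d$ standard normal matrix, where $d=n+k$ and $k\ge0$. For $\Delta=(\Delta',\Delta'')\in\mathbb R^n\times\mathbb R^k$, put*

$$\omega(\Delta)=\sqrt n\,|\Delta'|+\sqrt k\,|\Delta''|\le\sqrt d\,|\Delta|.$$

*There is a number $s=C\sqrt\Lambda$ such that, with probability at least $1-\delta$,*

$$\mathcal D_\varphi(\varepsilon-A\Delta)\ge M_\varphi(|\Delta|)-\omega(\Delta)-s|\Delta| \tag{3.4}$$

*for all $\Delta\in\mathbb R^d$ and $\varphi\in\mathcal M_1$, and*

$$\langle u,\varepsilon\rangle\le\langle u^\uparrow,w(T)\rangle-T(\sqrt d-s)|u| \tag{3.5}$$

*for all $T>0$ and all $u$ with $\langle u,\mathbf 1\rangle=0$ and $A^\top u=0$.*

PROOF. Let $g\in\mathbb R^N$, $h\in\mathbb R^d$, and $\gamma\in\mathbb R$ be standard normal, independent of each other and of $A$. For unit vectors $u$ and $\theta$, put

$$U(u,\theta)=\gamma-\langle u,A\theta\rangle,\qquad V(u,\theta)=\langle g,u\rangle+\langle h,\theta\rangle.$$

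The covariance of $U$ minus that of $V$ equals

$$(1-\langle u,u'\rangle)(1-\langle\theta,\theta'\rangle)\ge0,$$

and it vanishes if $u=u'$ or $\theta=\theta'$. Thus (G4) applies whenever the inner maximization varies only one of $u$ and $\theta$. It extends to the infinite index sets below, because all the expressions are continuous and stochastic order is preserved under limits. One exhausts a countable dense subset first in the inner index and then in the outer one.

For (3.4), minimize over $r>0$, unit vectors $\theta$, and $\varphi\in\mathcal M_1$, and maximize over $u=\pi\varphi$. Use the constants $\lambda=[M_\varphi(r)-\langle u,\varepsilon\rangle]/r-\omega(\theta)$. We find that

$$\gamma+\inf_{r,\theta,\varphi}\Bigl\{\frac{\mathcal D_\varphi(\varepsilon-rA\theta)-M_\varphi(r)}r+\omega(\theta)\Bigr\}$$

is stochastically at least as large as

$$\inf_{r,\theta,\varphi}\Bigl\{\frac{\mathcal D_\varphi(\varepsilon+rg)-M_\varphi(r)}r+\langle h,\theta\rangle+\omega(\theta)\Bigr\}.$$

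Apply Lemma 3.2 to the fraction, and (G1) to the norms of the two blocks of $h$. The last infimum is then at least $-C\sqrt\Lambda$ with probability at least $1-\delta/4$. Also $\gamma\le C\sqrt\Lambda$ with probability at least $1-\delta/4$. This gives (3.4) for $\Delta\ne0$. For $\Delta=0$ it holds with equality.

For (3.5), minimize over $T>0$ and unit vectors $u\perp\mathbf 1$, and maximize over $\theta$. Use the pairs $(-u,\theta)$ and the constants $\lambda=[\langle u,\varepsilon\rangle-\langle u^\uparrow,w(T)\rangle]/T$. We find that

$$\gamma+\inf_{T,u}\Bigl\{|A^\top u|+\frac{\langle u^\uparrow,w(T)\rangle-\langle u,\varepsilon\rangle}T\Bigr\}$$

is stochastically at least as large as

$$|h|+\inf_{T,u}\frac{\langle u^\uparrow,w(T)\rangle-\langle u,\varepsilon+Tg\rangle}T.$$

Since $\langle u,\varepsilon+Tg\rangle\le\langle u^\uparrow,(\varepsilon+Tg)^\uparrow\rangle$, Lemma 3.2 and (G1) bound this below by $\sqrt d-C\sqrt\Lambda$ with probability at least $1-\delta/4$. After removing $\gamma$ as before, we have (3.5) for unit vectors, and then for all $u$ by homogeneity. □

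THEOREM 3.1 (BEST ACCURACY OVER ALL MEASURES OF ERROR). *Let $\varepsilon\in\mathbb R^N$ be arbitrary, let $0<\eta\le1/2$, and suppose $n\ge C\eta^{-4}\Lambda$. With probability at least $1-\delta$, both of the following hold.*

(a) *Every $c\in\mathcal C$ satisfies $\|c-\beta\|_\Sigma\ge(1-\eta)\,r_\varepsilon((1-\eta)n)$.*

(b) *For every $T>0$ with $\rho(T)^2\ge(1+\eta)n$, every minimizer $c$ of $\mathcal D_{\varphi^T}(y-Xc)$ satisfies $\|c-\beta\|_\Sigma\le(1+\eta)T$. In particular,*

$$\min_{c\in\mathcal C}\|c-\beta\|_\Sigma\le(1+\eta)\,r_\varepsilon((1+\eta)n).$$

PROOF. We work on the event of Lemma 3.3 with $d=n$. The hypothesis ensures that $s\le\eta^2\sqrt n/10$. Write $r=|\Delta|=\|c-\beta\|_\Sigma$.

For (a), take $u$ from Theorem 2.1(b) and let $\varphi=u^\uparrow$. Then $\mathcal D_\varphi(\varepsilon-A\Delta)=\langle u,\varepsilon\rangle$, so (3.4) and (3.5) bound the same number. Hence

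$$M_\varphi(r)-r(\sqrt n+s)\le M_\varphi(T)-T(\sqrt n-s) \tag{3.6}$$

for every $T>0$. Take any $T>0$ with $r\le(1-\eta)T$. By Lemma 3.1, $M_\varphi(T)-M_\varphi(r)\le(T-r)\rho(T)$. Therefore

$$\rho(T)\ge\sqrt n-s\,\frac{T+r}{T-r}\ge\sqrt n-\frac{2s}\eta\ge\Bigl(1-\frac\eta5\Bigr)\sqrt n.$$

It follows that $\rho(T)^2\ge(1-\eta)n$, and so $T\ge r_\varepsilon((1-\eta)n)$. Taking the infimum over these $T$ proves (a).

For (b), let $\varphi=\varphi^T$. The optimality condition provides $u\in\operatorname{conv}\{\pi\varphi\}$ with $A^\top u=0$ and $\mathcal D_\varphi(\varepsilon-A\Delta)=\langle u,\varepsilon\rangle$. Because residuals can be tied, $u$ need not be a rearrangement of $\varphi$. Property (3.2) deals with this.

Put $\tau=T(\sqrt n-s)$, so that $0\le\tau\le T\rho(T)$. From (3.5) and $|u|\ge\langle u^\uparrow,\varphi\rangle$, we get

$$\langle u,\varepsilon\rangle\le\langle u^\uparrow,w(T)-\tau\varphi\rangle\le\langle\varphi,w(T)-\tau\varphi\rangle=M_\varphi(T)-\tau.$$

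The second inequality holds because $w(T)-\tau\varphi$ is nondecreasing and $u^\uparrow\in\operatorname{conv}\{\pi\varphi\}$. Together with (3.4), this establishes (3.6) for the given $T$.

Convexity now gives $M_\varphi(r)\ge M_\varphi(T)+(r-T)\rho(T)$, and hence

$$(r-T)\bigl(\rho(T)-\sqrt n\bigr)\le(r+T)s.$$

If $r>(1+\eta)T$, this implies $\rho(T)-\sqrt n\le3s/\eta\le0.3\,\eta\sqrt n$. But $\rho(T)-\sqrt n\ge(\sqrt{1+\eta}-1)\sqrt n\ge\eta\sqrt n/3$, a contradiction. □

A lower bound of order $\log N$ on $n$ is necessary in (a). Number the observations so that $\varepsilon$ is nondecreasing. By (2.2) and Theorem 2.1, $\beta$ itself is attainable whenever 0 lies in the convex hull of the points $A^\top e^k$, which form a random bridge in $\mathbb R^n$. By the formula of Kabluchko et al. [13], the probability that this fails is at most twice the probability that a uniform random permutation of $N$ objects has at most $n$ cycles. That tends to 0 if $n\le\frac12\log N$. On the other hand, $r_\varepsilon(x)>0$ for all $x>0$ when the entries of $\varepsilon$ are distinct, since then $a(r)\to0$ as $r\to0$.

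**4. Characterization through the noise distribution.** Now let $\varepsilon_1,\dots,\varepsilon_N$ be independent, and let $F$ be the average of their distributions. This includes identically distributed noise. It also includes a fixed vector $\varepsilon$, with $F$ its empirical distribution, and hence, by conditioning, any noise that is independent of $X$. The function $\rho$ is now random through its dependence on $\varepsilon$.

Let $\xi$ have distribution $F$ and put $W=\xi+rG$. Conditioning on $\xi$ shows that $E[G\psi(W)]\ge0$ for nondecreasing $\psi$. Thus (1.2) can be written as

$$\sqrt{J_F(r)}=\sup\{E[G\psi(W)]\mid\psi\text{ nondecreasing},\ E\psi(W)^2\le1\}.$$

Since $W/r\to G$ as $r\to\infty$, truncations of $W/r$ show that $J_F(r)\to1$. In particular, $r_F(x)$ is finite for every $x<1$.

LEMMA 4.1 (FROM THE SAMPLE TO THE DISTRIBUTION). *For each fixed $r>0$, with probability at least $1-\delta$,*

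$$\bigl|\rho(r)-\sqrt{NJ_F(r)}\bigr|\le C\Lambda^{3/2}. \tag{4.1}$$

*For each fixed $\eta\in(0,1/2]$ and $x\ge C\eta^{-2}\Lambda^3$, with probability at least $1-\delta$,*

$$r_F\bigl((1-\eta)x/N\bigr)\le r_\varepsilon(x)\le r_F\bigl((1+\eta)x/N\bigr). \tag{4.2}$$

PROOF. Let $F_r$ be the distribution function of $W$, which is continuous and strictly increasing. Put $U=F_r(W)$ and $U_i=F_r(\varepsilon_i+rg_i)$. Then $U$ is uniform, the pairs $(U_i,g_i)$ are independent, and the average of their laws is the law of $(U,G)$. Let $I_k=((k-1)/N,k/N]$ and define

$$\alpha_k=E[G\mid U\in I_k],\qquad\rho_\alpha=\max_{\varphi\in\mathcal M_1}\langle\varphi,\alpha\rangle\ge0.$$

Note that $\sum_k\alpha_k=0$ and $|\alpha|\le\sqrt N$.

We first compare $\rho_\alpha$ with $\sqrt{NJ_F(r)}$. The step function equal to $\sqrt N\varphi_k$ on $I_k$ shows that $\rho_\alpha\le\sqrt{NJ_F(r)}$. Conversely, let $\psi$ be nondecreasing on $(0,1)$, with mean 0 and $\mathcal L^2$ norm 1. Let $\bar\psi$ be obtained by averaging it over each $I_k$. Then $E[G\bar\psi(U)]\le\rho_\alpha/\sqrt N$.

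The normal tail bound gives

$$E[G^2;U\in I_k]\le C\,\frac{\log N}N,\qquad E[|G|;U\in I_k]\le C\,\frac{\sqrt{\log N}}N.$$

The oscillations of $\psi$ on $I_2,\dots,I_{N-1}$ add to at most $\psi(1-1/N)-\psi(1/N)\le2\sqrt N$. Use the second bound on those intervals, and the first bound with the Cauchy–Schwarz inequality on $I_1$ and $I_N$. This yields $|E[G(\psi-\bar\psi)(U)]|\le C\sqrt{(\log N)/N}$, and therefore

$$\bigl|\rho_\alpha-\sqrt{NJ_F(r)}\bigr|\le C\sqrt{\log N}. \tag{4.3}$$

We next compare $g_\sigma$ with $\alpha$, taking probabilities jointly in $\varepsilon$ and $g$. Let $p=\delta^2/(4N)$. Choose $B=C\sqrt\Lambda$ so that $N\,E[|G|;|G|>B]\le1$, and so that

$$\max_i|g_i|\le B,\qquad\Bigl|\sum_ig_i\Bigr|\le B\sqrt N$$

outside an event of probability $p/2$. For $k\le N/2$, set

$$\nu_k=\#\{i\mid U_i\le k/N\},\qquad S_k=\sum_ig_i\,1\{|g_i|\le B,\ U_i\le k/N\}.$$

The count $\nu_k$ has mean $k$ and variance at most $k$. The sum $S_k$ has terms bounded by $B$, variance at most $B^2k$, and mean within 1 of $\alpha_1+\cdots+\alpha_k$. Bernstein's inequality gives, outside another event of probability $p/2$,

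$$|\nu_k-k|\le C(\sqrt{k\Lambda}+\Lambda),\qquad|S_k-ES_k|\le CB(\sqrt{k\Lambda}+\Lambda)$$

for all these $k$, together with the corresponding bounds for the upper tails $U_i>1-k/N$.

The set of the $k$ indices with the smallest $U_i$ and the set $\{i\mid U_i\le k/N\}$ are nested, and they differ in $|\nu_k-k|$ elements. Hence $\sum_{i\le k}g_{\sigma(i)}$ is within $B|\nu_k-k|$ of $S_k$. Treating $k>N/2$ through the upper tails, we obtain

$$|\langle e^k,g_\sigma-\alpha\rangle|\le C(\Lambda b_k+\Lambda^{3/2}),\qquad b_k=\sqrt{\min\{k,N-k\}}.$$

For $\varphi\in\mathcal M_1$, we have $\sum_k(\varphi_{k+1}-\varphi_k)\le2$ and

$$\sum_{k=1}^{N-1}(\varphi_{k+1}-\varphi_k)b_k=\sum_{i=1}^N\varphi_i(b_{i-1}-b_i)\le\Bigl(\sum_{i=1}^N(b_{i-1}-b_i)^2\Bigr)^{1/2}\le C\sqrt{\log N}.$$

By (2.2), then, $\|g_\sigma-\alpha\|_*\le C\Lambda^{3/2}$ outside an event $H$ of probability at most $p$.

In all cases $\|g_\sigma-\alpha\|_*\le|g|+\sqrt N$, and $E[(|g|+\sqrt N)1_H]\le2\sqrt{Np}=\delta$. By Markov's inequality, the contribution of $H$ to the expectation given $\varepsilon$ is at most 1 with probability at least $1-\delta$. In that case Jensen's inequality gives

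$$|\rho(r)-\rho_\alpha|\le\|a(r)-\alpha\|_*\le C\Lambda^{3/2}.$$

Combined with (4.3), this proves (4.1).

For (4.2), use (4.1) with $\delta/2$ in place of $\delta$. Its right side is at most $\eta\sqrt x/3$. If $J_F(T)\ge(1+\eta)x/N$, then with probability at least $1-\delta/2$ we have $\rho(T)^2\ge x$, and so $r_\varepsilon(x)\le T$. If instead $0<T<r_F((1-\eta)x/N)$, then with that probability $\rho(T)^2<x$, and so $r_\varepsilon(x)\ge T$ by the monotonicity of $\rho$. In each case let $T$ tend monotonically to the corresponding bound in (4.2), unless that bound is trivial. The events concerning $r_\varepsilon(x)$ are nested, so their probability bounds pass to the limit. □

Letting $N\to\infty$ in (4.1), with identically distributed noise, shows that $J_F$ is nondecreasing.

THEOREM 4.1 (THE LIMIT OF RISK TUNING). *Let the factors be Gaussian as in §2. Let the noise variables be independent of each other and of the factors, with an arbitrary average distribution $F$. Suppose $0<\eta\le1/2$ and $C\eta^{-4}\Lambda^3\le n\le N-2$, and put*

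$$r_\pm=(1\pm\eta)\,r_F\bigl((1\pm\eta)n/N\bigr).$$

*Then, with probability at least $1-\delta$,*

$$r_-\le\min_{c\in\mathcal C}\|c-\beta\|_\Sigma\le r_+.$$

*The minimum is attained by a mixed quantile regression.*

PROOF. Apply Theorem 3.1 conditionally on $\varepsilon$, with $\eta/3$ and $\delta/3$ in place of $\eta$ and $\delta$. Apply (4.2), with the same replacements, at $x=(1\pm\eta/3)n$. It remains to note that $(1-\eta/3)^2\ge1-\eta$ and $(1+\eta/3)^2\le1+\eta$. The last assertion comes from Theorem 2.1. □

In the following examples $F$ is fixed, $N\to\infty$, and $n/\log^3N\to\infty$. We take $\delta=1/N$ and let $\eta$ tend to 0 slowly. Statements about errors hold in probability.

EXAMPLE 4.1 (REGULAR NOISE). Let $\Psi$ consist of the bounded nondecreasing functions with a bounded continuous derivative. With the convention $0/0=0$, put

$$i^*(F)=\sup_{\psi\in\Psi}\frac{(E\psi'(\xi))^2}{\operatorname{var}\psi(\xi)}.$$

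This is the variational formula for the antitonic information of Feng et al. [10], taken over smooth functions. If $i^*(F)<\infty$ and $n/N\to0$, then

$$\min_{c\in\mathcal C}\|c-\beta\|_\Sigma^2\sim\frac n{N\,i^*(F)}.$$

DETAIL. By truncation and smoothing, the supremum defining $J_F(r)$ can be taken over $\Psi$. For such functions $E[G\psi(W)]=rE\psi'(W)$. The function $\psi_r(x)=E\psi(x+rG)$ belongs to $\Psi$, with $E\psi_r'(\xi)=E\psi'(W)$ and $\operatorname{var}\psi_r(\xi)\le\operatorname{var}\psi(W)$. Hence $J_F(r)\le r^2i^*(F)$. Fixing $\psi$ and letting $r\to0$ then shows that $J_F(r)/r^2\to i^*(F)$. Thus $r_F(x)^2\sim x/i^*(F)$ as $x\to0$. □

The quantity $i^*(F)$ is finite whenever the density lies between two positive multiples of a normal density, as one sees by comparing numerators and denominators. This applies to an equal mixture of a normal and a uniform distribution. The jumps of that density permit location estimation at the rate $1/N$ (see [7]), but in the present range of dimensions no generalized regression improves on the rate $\sqrt{n/N}$.

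EXAMPLE 4.2 (LOG-CONCAVE NOISE). If $F$ has a log-concave density, then the density $f_r$ of $W$ is log-concave too. Hence $E[G\mid W]=-rf_r'(W)/f_r(W)$ is already nondecreasing in $W$, and

$$J_F(r)=r^2\int\frac{(f_r')^2}{f_r}.$$

The equation $J_F(r)=n/N$ is then the one found by Bean et al. [3] in the proportional regime. For normal noise of variance $v$, it gives $r^2=vn/(N-n)$, the error of least squares.

For uniform noise on $[0,1]$ we have $f_r(x)=\Phi(x/r)-\Phi((x-1)/r)$, where $\Phi$ is the standard normal distribution function. Dominated convergence at the two endpoints gives $J_F(r)\sim2\kappa r$ as $r\to0$, where $\kappa=\int(\Phi')^2/\Phi\approx0.90$. When $n/N\to0$, the best error is therefore asymptotic to $n/(2\kappa N)$.

EXAMPLE 4.3 (EXACT RECOVERY). Let $x_F=\lim_{r\downarrow0}J_F(r)$. Then $r_F(x)=0$ for $x\le x_F$, while $r_F(x)>0$ for $x>x_F$. If $n/N$ tends to a limit below $x_F$, some mixed quantile regression has $\beta$ as an exact solution. If the limit is above $x_F$, no generalized regression does.

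For $\xi=\pm1$ with equal probabilities, $x_F=1/2$. This agrees with the threshold known for $\mathcal L^\infty$ minimization (Mangasarian and Recht [15]), and shows that no law-invariant measure of error has a better one.

DETAIL. By symmetry, $\psi$ can be replaced by its odd part. Then $G\psi(W)\le0$ unless $GW>0$, so $J_F(r)\le E[G^2;GW>0]$, which tends to $1/2$. For the opposite inequality take $\psi(x)=\operatorname{sign}(x)\max\{0,|x|-1\}/r$. Then $\psi(W)\to G\,1\{G\xi>0\}$ in $\mathcal L^2$. □

**5. Application to tuning from data.** The weights $\varphi^T$ in Theorem 3.1 depend on the unobserved noise. We now show that every generalized regression can be made to report its own error, so that the best one can be recognized.

Generate $k$ artificial factors, with standard normal values independent of each other and of the data, and append them to the $n$ real ones. Put $d=n+k$. The true coefficient vector in the enlarged model is $(\beta,0)$. Let $\mathcal C^+\subset\mathbb R^n\times\mathbb R^k$ be its set of attainable coefficients. For $(c,c'')\in\mathcal C^+$, define

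$$R(c,c'')=\bigl(\|c-\beta\|_\Sigma^2+|c''|^2\bigr)^{1/2},\qquad\widehat R(c,c'')=\sqrt{d/k}\;|c''|.$$

The first quantity is the error in the enlarged model. The second is observable and requires no knowledge of $\Sigma$ or of the noise. The tuning rule is

$$\text{choose }(\hat c,\hat c'')\in\mathcal C^+\text{ to minimize }|c''|. \tag{5.1}$$

By Theorem 2.1, this selects a mixed quantile regression, and it reduces to finitely many linear and convex quadratic programs. In particular the minimum is attained. Artificial variables have been used to calibrate variable selection by Wu et al. [21] and, in another form, by Barber and Candès [2]. What has to be proved here is that a search through all measures of error cannot make their coefficients misleadingly small.

THEOREM 5.1 (SIMULTANEOUS ERROR CERTIFICATES). *Let $\varepsilon\in\mathbb R^N$ be arbitrary, let $0<\eta\le1/5$, and take $k=\lceil\eta n\rceil$. Suppose $n\ge C\eta^{-6}\Lambda$ and $n+k\le N-2$. With probability at least $1-\delta$,*

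$$(1-\eta)R\le\widehat R\le(1+\eta)R\quad\text{everywhere on }\mathcal C^+, \tag{5.2}$$

*and every solution of (5.1) satisfies*

$$\|\hat c-\beta\|_\Sigma\le(1+4\eta)\,r_\varepsilon\bigl((1+4\eta)n\bigr). \tag{5.3}$$

PROOF. Work on the event of Lemma 3.3 for the enlarged matrix. The hypothesis ensures that $s\le\eta^3\sqrt n/10$. Take a point of $\mathcal C^+$, with standardized error $\Delta=(\Delta',\Delta'')$, so that $|\Delta|=R$ and $\Delta''=c''$. We may assume $R>0$.

Let $u$ be as in Theorem 2.1(b). Apply (3.4) with $\varphi=u^\uparrow$ and (3.5) with $T=R$. The terms $M_\varphi(R)$ cancel, leaving

$$\sqrt n\,|\Delta'|+\sqrt k\,|\Delta''|\ge(\sqrt d-2s)R.$$

The planar unit vectors $(|\Delta'|,|\Delta''|)/R$ and $(\sqrt{n/d},\sqrt{k/d})$ therefore have inner product at least $1-2s/\sqrt d$. Since $k/d\ge\eta/2$, their squared distance is at most

$$4s/\sqrt d\le\eta^3/2\le\eta^2k/d.$$

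Comparing their second coordinates gives (5.2).

The proof of Theorem 3.1 applies on the same event, with $d$ in place of $n$. It gives $\min_{\mathcal C^+}R\le(1+\eta)\,r_\varepsilon((1+\eta)d)$. Together with (5.2), this yields

$$\|\hat c-\beta\|_\Sigma\le R(\hat c,\hat c'')\le\frac{(1+\eta)^2}{1-\eta}\,r_\varepsilon\bigl((1+\eta)d\bigr).$$

For $\eta\le1/5$, the leading factor is at most $1+4\eta$. Also $d\le(1+2\eta)n$, so $(1+\eta)d\le(1+4\eta)n$. This proves (5.3). □

COROLLARY 5.1 (ATTAINMENT WITHOUT KNOWLEDGE OF THE NOISE). *In the setting of Theorem 4.1, suppose $n\ge C\eta^{-6}\Lambda^3$ and $(1+\eta)n<N$. Use the rule (5.1) with $k=\lceil\eta n/6\rceil$. Then $\|\hat c-\beta\|_\Sigma\le r_+$ with probability at least $1-\delta$. In particular, if $r_+=0$, the rule returns $\beta$ exactly with that probability.*

PROOF. The hypotheses imply $n+k\le N-2$. Apply Theorem 5.1 conditionally on $\varepsilon$, and then (4.2) at $x=(1+4\eta/6)n$, both with $\eta/6$ and $\delta/2$ in place of $\eta$ and $\delta$. Finally, $(1+\eta/6)(1+4\eta/6)\le1+\eta$. □

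We have not shown that (5.1) can be solved in polynomial time. The certificate (5.2), however, does not depend on how the search is conducted. It remains valid for whichever regression a partial or heuristic search produces.

We close with the consequence for factor models. In [16, Theorem 5.1], the amount by which a factor model can understate the deviation of a portfolio with nonnegative weights is bounded by the weighted sum of the residual deviations of the individual assets. When the coefficients are estimated, the relevant residual deviation is the one for a new observation.

COROLLARY 5.2 (ONE REGRESSION FOR ALL ASPECTS OF RISK). *In the setting of Corollary 5.1, let the noise be identically distributed with finite variance. For a new observation from (1.1), put $Z(c)=Y-\sum_jc_jX_j$. With probability at least $1-2\delta$ over the sample and the artificial factors, every law-invariant measure of deviation $\mathcal D$ on the underlying space $\mathcal L^2$ satisfies*

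$$\mathcal D(Z(\hat c))\le\mathcal D(\xi+r_+G),\qquad\inf_{c\in\mathcal C}\mathcal D(Z(c))\ge\mathcal D(\xi+r_-G).$$

PROOF. For fixed $c$, the variable $Z(c)$ has the distribution of $\xi+\|c-\beta\|_\Sigma\,G$ plus a constant. The function $r\mapsto\mathcal D(\xi+rG)$ is convex and even, hence nondecreasing on $[0,\infty)$. Now apply Theorem 4.1 and Corollary 5.1. □

Rockafellar et al. [16] recommend a separate regression for each aspect of risk. That advice concerns known distributions in which the residual may depend on the factors. With Gaussian factors, independent noise, and dimensions in the range above, a single regression tuned to the noise does as well out of sample, within the stated tolerances, as any regression tuned to a particular deviation.
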